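# THE LIMIT DISTRIBUTION OF MEDIAN CROSS-VALIDATION FOR NEAREST NEIGHBOR MEDIANS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Median cross-validation (MCV) chooses the number $h$ of neighbors in a local median by minimizing the median absolute delete-one residual. We find the limit distribution of this choice for an equally spaced design and a continuous, piecewise $C^2$ curve, when the search range is $o(n)$ and of larger order than $n^{5/6}$. The error density is positive, continuous, symmetric and unimodal, with a continuous negative derivative near the median absolute error. No moments are needed. If the curve has a kink, or a nonzero slope at an endpoint, then a constant multiple of $n^{2/3}/h$ converges to the maximizer of a fractional Brownian motion of index $1/4$ with linear drift. The choice is asymptotically the same for all such curves. For the remaining nonconstant curves, $h$ falls at random on one of the two scales $n^{2/3}$ and $n^{5/6}$, and misses the optimal scale $n^{4/5}$ between them. Replacing the median by the mean of $k\le n^\gamma$ central order statistics, $\gamma<1$, gives an asymptotically optimal choice if and only if $k$ is of larger order than the optimal number of neighbors.

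*Key words and phrases:* Asymptotic optimality, cross-validation, cube root asymptotics, fractional Brownian motion, nearest neighbor median estimates.

## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1.1}$$

where $g$ is unknown and the $e_i$ are i.i.d. with distribution function $F$ and density $f$. Let $\mathcal N_{i,h}$ consist of the $h-1$ indices $j\ne i$ nearest to $i$, with ties resolved to the left. The nearest neighbor median estimate and its delete-one version are

$$\tilde g_h(x_i)=\operatorname{med}\{Y_j:j\in\mathcal N_{i,h}\cup\{i\}\},\qquad \tilde g_{h,-1}(x_i)=\operatorname{med}\{Y_j:j\in\mathcal N_{i,h}\}. \tag{1.2}$$

The median of an even number of values is the midpoint of the two central ones.

Zheng and Yang (1998) proposed to select $h$ by minimizing the median of $|Y_i-\tilde g_{h,-1}(x_i)|$ over $i$. They proved that the resulting estimate is uniformly consistent without moment conditions. Yang and Zheng (1997) gave upper and lower bounds for the selected $h$ and a rate of convergence. More is known for criteria that average a fixed loss: see Li (1984) and Härdle, Hall and Marron (1988) for squared loss, and Leung (2005) for robust losses. Hall and Kang (2005) found that cross-validation can fail for the discontinuous loss of classification. Morell, Otto and Fried (2013) compared robust criteria, including MCV, and obtained good results with trimmed squares. The parametric counterpart of MCV is the least median of squares estimate of Rousseeuw (1984), whose cube root limit was found by Kim and Pollard (1990).

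These results leave open which value of $h$ MCV actually selects. We determine its limit distribution for piecewise smooth curves and symmetric unimodal errors, under the conditions of Section 3. The usual balance between variance and squared bias does not occur: at the selected $h$, one of the two is negligible compared with the other. In the same setting we determine how many order statistics must be averaged to restore the balance.

Section 2 defines the criteria and explains the mechanism informally. Section 3 states the theorems, which are proved in the Appendix.

## 2. Motivations and Heuristics

Fix a closed interval $I\subset[0,1]$ of positive length, and put $V=\{i:x_i\in I\}$ and $N=|V|$. The original criterion has $I=[0,1]$, while an inner interval removes boundary effects. All sums over $i$ run over $V$. The loss is

$$\mathrm{ASE}(h)=N^{-1}\sum_i\{\tilde g_h(x_i)-g(x_i)\}^2 .$$

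A choice $h_n^*$ from a set $H_n$ is *asymptotically optimal* if $\mathrm{ASE}(h_n^*)/\min_{h\in H_n}\mathrm{ASE}(h)\to1$ in probability.

The expectation of ASE may be infinite, so we use a deterministic substitute. Put $a_{ij}=g(x_j)-g(x_i)$, let $A_{i,h}$ be the root of $\sum_{j\in\mathcal N_{i,h}}\{F(A-a_{ij})-\frac12\}=0$, and set

$$R(h)=\frac{\sigma^2}{h}+\frac1N\sum_iA_{i,h}^2,\qquad \sigma=\frac1{2f(0)},\qquad R_n=\min_{h\in H_n}R(h). \tag{2.1}$$

Let $r_{(1)}(h)\le\dots\le r_{(N)}(h)$ be the ordered values of $r_i(h)=|Y_i-\tilde g_{h,-1}(x_i)|$, $i\in V$. For a fixed $\tau\in(0,1)$ and an integer $k=k_n\ge1$, define

$$\mathrm{cv}_k(h)=\frac1k\sum_{j=j_0+1}^{j_0+k}r_{(j)}(h),\qquad j_0=[\tau(N-k)], \tag{2.2}$$

where $[\cdot]$ is the integer part. Let $h_n^*$ be any minimizer of $\mathrm{cv}_k$ on $H_n$. **MCV is the case $\tau=1/2$, with $k=1$ for odd $N$ and $k=2$ for even $N$.** Define $m$ and $\kappa$ by

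$$P(|e_1|\le m)=\tau,\qquad \kappa=-f'(m)/\{2f(m)\}.$$

The rest of this section is heuristic. Errors of size $b$ in the fitted values raise the median absolute residual by about $\kappa b^2$. They also carry about $Nb$ residuals across the level $m$, in both directions, and this moves the median by a random amount of order $(b/N)^{1/2}$. When $b\ll N^{-1/3}$ the random effect dominates, and its size increases with $b$. The minimum should therefore occur where $b\asymp N^{-1/3}$. Errors of this size can come from variance, when $h\asymp n^{2/3}$, or from curvature, when $h\asymp n^{5/6}$.

On the first scale a fitted value moves like a Brownian motion in the time $1/h$. The criterion is then the position of the middle one of many Brownian particles. For independent particles such a position has fluctuations of index $1/4$ (Harris (1965), Swanson (2007)). Our particles are dependent, and each one helps to drive the others. The proof uses the fact that a local median sees only the *sign* of an error near $\pm m$, whereas the criterion responds to its *size*.

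## 3. Main Results

We use the following conditions.

(I) The density $f$ is continuous, positive, symmetric about $0$ and nonincreasing on $[0,\infty)$. It is continuously differentiable near $m$, and $f'(m)<0$.

(II) The function $g$ is Lipschitz of some order $\alpha\in(0,1]$.

(III) $H_n=\{2,\dots,\mu_n\}$, where $\mu_n/n\to0$ and $\mu_n/n^{5/6}\to\infty$.

(IV) For some $\gamma<1$, $k\le n^\gamma$ for all large $n$.

Call $g$ *piecewise smooth* if it is continuous and $[0,1]$ is a finite union of closed intervals on each of which $g$ is $C^2$. A *corner* is a point of $I$ that is either a jump point of $g'$ in $(0,1)$ or an endpoint of $[0,1]$ at which $g'\ne0$. A piecewise smooth curve is

- of **type 1** if it has a corner;
- of **type 2** if it has no corner and $\|g''\|^2:=|I|^{-1}\int_I(g'')^2>0$.

When $I=[0,1]$, every nonconstant piecewise smooth curve is of one of these types. Put $\nu=3$ for type 1 and $\nu=4$ for type 2. Lemma A.5 shows that, uniformly in $n^{1/10}\le h\le\mu_n$,

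$$R(h)\sim\sigma^2/h+\beta(h/n)^\nu \tag{3.1}$$

for some $\beta>0$, with $\beta=\|g''\|^2/576$ for type 2. The minimizer $h_n^0$ of $R$ is therefore of order $n^{3/4}$ for type 1 and $n^{4/5}$ for type 2, and $R_n\asymp1/h_n^0$.

To describe the limits, let $S$ be a standard Brownian motion. For type 2, let $\Gamma$ be independent of $S$ and distributed as $g''(x)/\|g''\|$ with $x$ uniform on $I$. Put $\zeta_z=S(z)$ for $z\ge0$ and $\zeta_z=|z|^{1/2}\Gamma$ for $z<0$. For $d=1,2$, let $X_d$ be the continuous centered Gaussian process with

$$X_d(0)=0,\qquad E\{X_d(z)-X_d(z')\}^2=E|\zeta_z-\zeta_{z'}|^d. \tag{3.2}$$

On $z\ge0$, $X_1$ is $(2/\pi)^{1/4}$ times a standard fractional Brownian motion of index $1/4$. On $z<0$, $X_1(z)-|z|$ is a Brownian motion with parabolic drift in the variable $|z|^{1/2}$, as in Chernoff (1964). Define

$$Z_d^+=\arg\max_{z\ge0}\{X_d(z)-z\},\qquad Z_d=\arg\max_{z\in\mathbb R}\{X_d(z)-|z|\}.$$

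These maximizers are almost surely unique and nonzero (Lemma A.7). The first two theorems apply in particular to MCV.

**Theorem 3.1.** *Assume* (I) *and* (III), *let $k=o(n^{2/3})$, and put $\theta_n=\{2f(m)\kappa^2N\}^{-1/3}$. If $g$ is of type 1, then*

$$\Big(\frac{\sigma^2}{\theta_n^2h_n^*},\ \frac{\mathrm{ASE}(h_n^*)}{\theta_n^2}\Big)\xrightarrow{d}(Z_1^+,Z_1^+).$$

*If two curves of type 1 are observed with the same errors, the ratio of the two selected values of $h$ tends to $1$ in probability.*

**Theorem 3.2.** *Assume* (I) *and* (III), *and let $k$ and $\theta_n$ be as in Theorem 3.1. If $g$ is of type 2, then*

$$\Big(\frac{\sigma^2/h_n^*-\beta(h_n^*/n)^4}{\theta_n^2},\ \frac{\mathrm{ASE}(h_n^*)}{\theta_n^2}\Big)\xrightarrow{d}(Z_1,|Z_1|).$$

*The probability $p_g=P(Z_1<0)$ lies strictly between $0$ and $1$ and depends on neither $F$ nor $\tau$. Thus $h_n^*$ is of exact order $n^{5/6}$ with limiting probability $p_g$, and of exact order $n^{2/3}$ with limiting probability $1-p_g$.*

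**Theorem 3.3.** *Assume* (I), (III) *and* (IV), *and let $g$ be of type 1 or 2.*

(a) *The choice $h_n^*$ is asymptotically optimal if and only if $k/h_n^0\to\infty$.*

(b) *If $k/n^{2/3}\to\infty$ and $k/h_n^0\to0$, the displayed limits of Theorems 3.1 and 3.2 hold for the respective types, with $\theta_n=(\kappa^2k)^{-1/2}$ and with $Z_2^+,Z_2$ in place of $Z_1^+,Z_1$. For type 2, the limiting probability of oversmoothing is $P(Z_2<0)=(2-\sqrt2)/4$.*

For curves that need not be piecewise smooth we have a sufficient condition.

**Theorem 3.4.** *Under* (I)–(IV), *$h_n^*$ is asymptotically optimal whenever*

$$R_n\big/\min\{(n^{-1}\ln n)^{2/3},\ k^{-1}\ln n\}\to\infty .$$

*In particular, this holds for every $g$ satisfying* (II) *if $k/(\mu_n\ln n)\to\infty$.*

**Remark 1.** The curve simulated by Zheng and Yang (1998) is of type 1, and both of their error laws satisfy (I). In large samples MCV therefore smooths that curve as it would smooth a sloping straight line. The ratio $\mathrm{ASE}(h_n^*)/\min\mathrm{ASE}$ has exact order $n^{1/12}$ for type 1 and $n^{2/15}$ for type 2. This growth is slow, so there is no conflict with their favorable results at $n=200$.

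**Remark 2.** With $\tau=1/2$, $\mu_n=[n^{0.9}]$ and $k=[n^{0.95}]$, criterion (2.2) still ignores the sizes of nearly the largest half of the residuals. Under (I) and (II) it is asymptotically optimal. Smoothing a cube root criterion to improve its rate is a familiar device (Horowitz (1992)), and Theorem 3.3 gives the exact amount needed here. MCV itself is optimal for sufficiently rough curves. An example with $I=[0,1]$ is $g(x)=|x-\frac12|^\alpha$, $\alpha<1/2$, for which $R_n\ge cn^{-(1+2\alpha)/(2+2\alpha)}$.

**Remark 3.** For $k=1$, (2.2) is the half-width of a delete-one prediction interval of nominal level $\tau$. Theorems 3.1 and 3.2 thus also describe the effect of tuning (1.2) to make this interval shortest.

## Appendix. Proofs of Theorems 3.1–3.4

Conditions (I)–(IV) are in force and $n$ is large. For piecewise smooth curves we take $\alpha=1$. We write $\|\cdot\|_p$ for the $L^p(P)$ norm, with $p\ge2$ fixed but arbitrary. Positive constants $c,C$ may depend on $p$, but not on $n,i,h$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. Put

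$$\underline h=n^{\alpha/10},\quad H_n'=\{h\in H_n:h\ge\underline h\},\quad \varepsilon_n=\min(n^{-2/3},k^{-1}),\quad \bar R(h)=R(h)+\varepsilon_n.$$

By (IV), $n\varepsilon_n\ge n^c$. Unless otherwise stated, estimates are uniform in $i\in V$ and $h\in H_n'$.

We use two standard inequalities. For martingale differences $\eta_j$, the inequalities of Burkholder and Minkowski give

$$\Big\|\sum\eta_j\Big\|_p^2\le C\sum\|\eta_j\|_p^2. \tag{A.1}$$

If $T$ is a sum of independent centered variables bounded by $M$, and $\operatorname{Var}T\le v^2$, Bernstein's inequality gives

$$P\{|T|>C(v\sqrt x+Mx)\}\le2e^{-x},\qquad \|T\|_p\le C(v+M). \tag{A.2}$$

Let $\bar e_j$ be $e_j$ clipped to $[-m/2,m/2]$, and let $\mathcal G$ be the $\sigma$-field generated by the $\bar e_j$. Define

$$s_i=\operatorname{sgn}(e_i)1(|e_i|\ge m/2),\qquad q=Es_i^2,$$

$$B_{i,h}=\operatorname{med}\{\bar e_j+a_{ij}:j\in\mathcal N_{i,h}\},\qquad L_{i,h}=\frac\sigma h\sum_{j\in\mathcal N_{i,h}}\operatorname{sgn}(e_j).$$

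These variables are bounded and $\mathcal G$-measurable, and $B_{i,h}$ does not involve $e_i$. Given $\mathcal G$, the $|e_i|$ with $s_i\neq0$ are i.i.d. with density $2f/q$ on $[m/2,\infty)$. We denote their distribution function by $G$.

The value $h=0$ will stand for the true curve, so that $B_{i,0}=0$ and $r_i(0)=|e_i|$. Let $t_j$ be the $j/N$ quantile of $|e_1|$. Uniformly in $j_0\le j\le j_0+k$, we have $t_j\to m$ and, by Hoeffding's inequality,

$$|r_{(j)}(0)-t_j|\le n^{-1/2}\ln n\quad\text{w.o.p.} \tag{A.3}$$

**Lemma A.1.** *We have $\|B_{i,h}-A_{i,h}\|_p\le Ch^{-1/2}$ and $\|B_{i,h}-A_{i,h}-L_{i,h}\|_2=o(h^{-1/2})$. Moreover, on an event $\Omega_n\in\mathcal G$ of overwhelming probability, the following hold for all $i\in V$ and $h\in H_n'$, with $\xi_j=\bar e_j+a_{ij}$, $j\in\mathcal N_{i,h}$.*

(a) *$|B_{i,h}-A_{i,h}|\le h^{-1/2}\ln n$. In particular $B_{i,h}=o(1)$.*

(b) *Each interval $J\subset[-m/4,m/4]$ contains at least $ch|J|-C\ln^2n$ of the $\xi_j$.*

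(c) *Changing one $\xi_j$, or adding one value, moves the median by at most $Ch^{-1}\ln^2n$.*

(d) *$\tilde g_{h,-1}(x_i)-g(x_i)=B_{i,h}$ and $|\tilde g_h(x_i)-g(x_i)-B_{i,h}|\le Ch^{-1}\ln^2n$.*

**Proof.** Note that $|A_{i,h}|\le\max_j|a_{ij}|\le C(h/n)^\alpha=o(1)$. Drop the subscripts, and put $\Psi_h(y)=\sum_j\{1(\xi_j\le y)-\frac12\}$. For $0<x\le m/8$ we have $\pm E\Psi_h(A\pm x)\ge chx$. Hoeffding's inequality gives $P(|B-A|>x)\le2e^{-chx^2}$. Since $B$ is bounded, the moment bound and (a) follow.

The linearization follows Ghosh (1971). For fixed $x$, the variable

$$h^{-1/2}\Psi_h(A+xh^{-1/2})+f(0)h^{1/2}L$$

has mean tending to $f(0)x$ and variance tending to $0$. By monotonicity, the convergence in probability is locally uniform in $x$. As $h^{1/2}L$ is tight, $h^{1/2}(B-A-L)\to0$ in probability. Its fourth moments are bounded, so it also converges in $L^2$.

For (b), divide $[-m/4,m/4]$ into cells of length about $h^{-1}\ln^2n$. By Chernoff's bound, each cell contains at least $c\ln^2n$ points w.o.p. By (a) and (b), at least two points lie within $Ch^{-1}\ln^2n$ of $B$ on each side, which gives (c). Clipping alters only values outside $[-m/4,m/4]$ and leaves them outside on the same side. It therefore does not affect the central order statistics, and (d) follows. ∎

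The next proof uses the blocking argument of Zheng and Yang (1998).

**Lemma A.2.** *W.o.p., all minimizers of $\mathrm{cv}_k$, of $\mathrm{ASE}$ and of $R$ over $H_n$ lie in $H_n'$.*

**Proof.** Let $h<\underline h$, and let $M$ be the median of the $e_j$, $j\in\mathcal N_{i,h}$. Then $M$ is independent of $e_i$, and it differs from $\tilde g_{h,-1}(x_i)-g(x_i)$ by at most $C(\underline h/n)^\alpha=o(1/\underline h)$. The central limit theorem for medians and the positivity of $f$ give $P(|M|\ge h^{-1/2})\ge c$. For $t$ near $m$ and all $b$, condition (I) gives

$$P(|e_1|\le t)-P(|e_1-b|\le t)=\int_0^{|b|}\{f(t-y)-f(t+y)\}\,dy\ge c\min(b^2,1).$$

Hence, for a small $c'>0$ and $j_0\le j\le j_0+k$,

$$P\{r_i(h)\le t_j+c'/\underline h\}\le j/N-c/\underline h .$$

Within each residue class of $i$ modulo $2\lceil\underline h\rceil$ these events are independent. Hoeffding's inequality in each class, with bound $\exp(-cN/\underline h^3)$, shows that $r_{(j)}(h)>t_j+c'/\underline h$ w.o.p. The same argument applied to the events $|\tilde g_h(x_i)-g(x_i)|\ge\frac12\underline h^{-1/2}$ gives $\mathrm{ASE}(h)\ge c/\underline h$ w.o.p. Also $R(h)\ge\sigma^2/\underline h$.

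For $h=[\sqrt n]$, on the other hand, Lemma A.1 and (A.3) show that $r_{(j)}(h)-t_j$, $\mathrm{ASE}(h)$ and $R(h)$ are all $o(1/\underline h)$ w.o.p. ∎

**Lemma A.3.** *W.o.p.,*

$$\frac1N\sum_is_iB_{i,h}=o(\bar R(h)),\qquad \frac1N\sum_is_i^2B_{i,h}^2=qR(h)+o(\bar R(h)). \tag{A.4}$$

*If $nR_n\ge n^c$, then also $\mathrm{ASE}(h)=(1+o(1))R(h)$ w.o.p.*

**Proof.** Fix $h$ and omit it from the notation. Lemma A.1 gives $N^{-1}\sum EB_i^2\sim R$. Independence gives $Es_iB_i=0$ and $Es_i^2B_i^2=qEB_i^2$. We claim that each of $\sum s_iB_i$, $\sum s_i^2B_i^2$ and $\sum B_i^2$ differs from its mean by at most $C(nR)^{1/2}\ln^3n$ in $L^p$. By Markov's inequality with large $p$ and a union bound over $h$, the deviations are then at most $n^\delta(nR)^{1/2}$ w.o.p., for every $\delta>0$. This yields (A.4), because $n\bar R\ge n^c$. Together with Lemma A.1(d), it also yields the last assertion.

To prove the claim, cut $V$ into consecutive blocks of length $2^\ell\in[h,2h)$, the last possibly shorter. The block sums fall into three groups, each consisting of independent variables. By (A.1), it is enough to bound each centered sum over a block $J$ by

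$$C\Big(1+\sum_{i\in J}A_i^2\Big)^{1/2}\ln^3n. \tag{A.5}$$

For the quadratic sums, write $B_i^2=A_i^2+(B_i^2-A_i^2)$. Apply (A.1) to $\sum(s_i^2-q)A_i^2$. For the rest use $\|B_i^2-A_i^2\|_p\le C(|A_i|h^{-1/2}+h^{-1})$ and the Cauchy–Schwarz inequality. This gives (A.5).

For the linear sum we use the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy (2020). For $0\le l\le\ell$, let $J_l(i)$ be the dyadic sub-block of length at most $2^l$ that contains $i$, and put $B_i^l=E(B_i\mid e_j,\ j\notin J_l(i))$. Then $B_i^0=B_i$.

The difference $B_i^l-B_i^{l+1}$ is a sum of at most $2^l$ martingale differences. Each is a conditional expectation of the change in $B_i$ caused by resampling one error, so by Lemma A.1(c) each has norm at most $Ch^{-1}\ln^2n$. For $i$ in a sub-block $J'$ of level $l$, the variables $B_i^l-B_i^{l+1}$ depend only on errors outside $J'$. Two applications of (A.1) give

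$$\Big\|\sum_{i\in J'}s_i(B_i^l-B_i^{l+1})\Big\|_p\le C2^lh^{-1}\ln^2n .$$

The sum of these bounds over all sub-blocks and all $l<\ell$ is at most $C\ln^3n$. Finally, (A.1) gives $\|\sum_Js_iB_i^\ell\|_p^2\le C\sum_J\|B_i\|_p^2\le C(1+\sum_JA_i^2)$. ∎

We now isolate the random part of the criterion. Put $t^-=t_{j_0}$, $t^+=t_{j_0+k}$ and $w=t^+-t^-\sim k/\{2f(m)N\}$. Define

$$U_h(t)=\frac1N\sum_is_i^2\{1(|e_i|\le t+s_iB_{i,h})-G(t+s_iB_{i,h})\},$$

$$W_h=U_h-U_0,\qquad T_n(h)=\frac1{2f(m)w}\int_{t^-}^{t^+}W_h(t)\,dt .$$

Given $\mathcal G$, the variable $2f(m)NT_n(h)$ is the centered sum of the independent variables $s_i^2\phi_{s_iB_{i,h}}(|e_i|)$, where

$$\phi_b(y)=w^{-1}\int_{t^-}^{t^+}\{1(y\le t+b)-1(y\le t)\}\,dt.$$

The graph of $|\phi_b|$ is a trapezoid of area $|b|$ and height $\min(1,|b|/w)$, and $\phi_b-\phi_{b'}$ is a translate of $\phi_{b-b'}$. Direct integration gives

$$\Lambda(b):=\int\phi_b^2=\begin{cases}|b|-w/3,&|b|\ge w,\\ b^2/w-|b|^3/(3w^2),&|b|\le w.\end{cases}$$

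In particular,

$$\tfrac23\min(|b|,b^2/w)\le\Lambda(b)\le\min(|b|,b^2/w). \tag{A.6}$$

On $\Omega_n$ the supports of the trapezoids shrink to $m$, and the squared means are negligible by (A.6). Thus, for $h,h'\in H_n'\cup\{0\}$,

$$\operatorname{Var}\{T_n(h)-T_n(h')\mid\mathcal G\}=\frac{1+o(1)}{2f(m)qN^2}\sum_is_i^2\Lambda(B_{i,h}-B_{i,h'}). \tag{A.7}$$

Since $f$ is bounded, the corresponding upper bound with $C$ in place of $1+o(1)$ holds everywhere.

**Lemma A.4.** *With probability tending to one, for all $h\in H_n'$,*

$$\mathrm{cv}_k(h)-\mathrm{cv}_k(0)=\kappa R(h)-T_n(h)+o(\bar R(h)+|T_n(h)|), \tag{A.8}$$

$$|T_n(h)|\le C(\ln n)^{1/2}\min\{\bar R(h)^{1/4}n^{-1/2},\ \bar R(h)^{1/2}k^{-1/2}\}. \tag{A.9}$$

**Proof.** Work on the part of $\Omega_n$ where (A.4) holds and $N^{-1}\sum s_i^2=q+o(1)$. This event is in $\mathcal G$, and on it $N^{-1}\sum s_i^2|B_{i,h}|\le C\bar R^{1/2}$. Apply (A.2) conditionally, with $x=C\ln n$, and take a union bound. By (A.6) and (A.7) this gives (A.9). It also gives, for all $t,t'$ near $m$,

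$$|U_h(t)-U_h(t')|\le C\{(|t-t'|\ln n/n)^{1/2}+\ln n/n\}, \tag{A.10}$$

$$|W_h(t)|\le C\bar R^{1/4}(\ln n/n)^{1/2}, \tag{A.11}$$

where $h=0$ is allowed in (A.10). These two bounds are obtained first on a grid of mesh $1/n$. They extend to all $t,t'$ because $U_h$ is a monotone function minus a Lipschitz function.

Let $K_h$ be the empirical distribution function of the $r_i(h)$. By Lemma A.1, $r_i(h)=|e_i|-s_iB_{i,h}$ if $s_i\ne0$, and $r_i(h)<3m/4$ otherwise. So for $t$ near $m$,

$$K_h(t)-K_0(t)=W_h(t)+N^{-1}\sum_is_i^2\{G(t+s_iB_{i,h})-G(t)\}.$$

Taylor's formula and (A.4) show that, uniformly for $t=m+o(1)$,

$$K_h(t)-K_0(t)=f'(m)R+W_h(t)+o(\bar R). \tag{A.12}$$

For $j_0\le j\le j_0+k$, put $\Delta_j=r_{(j)}(h)-r_{(j)}(0)$. Then $|\Delta_j|\le\max_i|B_{i,h}|=o(1)$. There are almost surely no ties near $m$, so $K_h(r_{(j)}(h))=j/N=K_0(r_{(j)}(0))$. By (A.3) and (A.10),

$$K_0(r_{(j)}(h))-K_0(r_{(j)}(0))=(2f(m)+o(1))\Delta_j+O(n^{-1}\ln^2n).$$

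Combining this with (A.12), we obtain

$$(2f(m)+o(1))\Delta_j=-f'(m)R-W_h(r_{(j)}(h))+o(\bar R). \tag{A.13}$$

If $R\ge n^{-2/3}\ln n$, then $W_h$ and $T_n(h)$ are $o(R)$ by (A.11), and averaging (A.13) over $j$ gives (A.8). From now on suppose that $R<n^{-2/3}\ln n$.

*Case 1: $k\le n^{3/5}$.* By (A.3), (A.11) and (A.13), $r_{(j)}(h)$ is within $Cn^{-2/5}$ of every point of $[t^-,t^+]$. By (A.10),

$$W_h(r_{(j)}(h))=2f(m)T_n(h)+O(n^{-7/10}\ln n).$$

The error is $o(\varepsilon_n)$, so (A.8) again follows from (A.13).

*Case 2: $k>n^{3/5}$.* Here $k\bar R^{1/2}\ge n^{4/15}$. For every $t>0$ we have the identity

$$\sum_{l\le j}r_{(l)}(h)=jt-N\int_0^tK_h(y)\,dy+\int_t^{r_{(j)}(h)}\{j-NK_h(y)\}\,dy .$$

Take $t=r_{(j)}(0)$. By monotonicity and (A.11)–(A.13), the last term is at most

$$N|\Delta_j|\,|K_h(t)-K_0(t)|\le C(n\bar R^2+\bar R^{1/2}\ln n)=o(k\bar R)$$

in absolute value. Use the identity for $j=j_0$ and $j=j_0+k$, and subtract the same identities for $h=0$. With $\hat t^-=r_{(j_0)}(0)$ and $\hat t^+=r_{(j_0+k)}(0)$, this gives

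$$\mathrm{cv}_k(h)-\mathrm{cv}_k(0)=-\frac Nk\int_{\hat t^-}^{\hat t^+}(K_h-K_0)+o(\bar R).$$

By (A.3), $|\hat t^\pm-t^\pm|\le\delta_n:=n^{-1/2}\ln n=o(w)$. In view of (A.12), it remains to replace $\hat t^\pm$ by $t^\pm$ in the integral of $W_h$.

For fixed $t$ with $|t-t^\pm|\le\delta_n$, the variable $N\int_{t^\pm}^tW_h$ is conditionally a sum of independent centered terms. They are bounded by $C\delta_n$ and have variances at most $C\delta_ns_i^2B_{i,h}^2$. By (A.2) on a grid of mesh $n^{-2}$, and the bound $|W_h|\le2$, we have with probability tending to one, for all such $t$ and all $h$,

$$N\Big|\int_{t^\pm}^tW_h\Big|\le Cn^{1/4}\bar R^{1/2}\ln n=o(k\bar R).$$

This proves (A.8). ∎

In the next two lemmas $g$ is of type 1 or 2, and $u=h/n$. Let $\rho_{i,h}=u$ if $x_i$ is within $2u$ of a corner, and $\rho_{i,h}=u^2$ otherwise. Then

$$N^{-1}\sum_i\rho_{i,h}\le Cu^2,\qquad N^{-1}\sum_i\rho_{i,h}^2\le Cu^\nu. \tag{A.14}$$

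**Lemma A.5.** *Relation* (3.1) *holds. For type 2, $N^{-1}\sum_i\{A_{i,h}-g''(x_i)u^2/24\}^2=o(R(h))$. For both types, and $h<h'\le2h$ in $H_n'$,*

$$\|B_{i,h}\|_p\le C(h^{-1/2}+\rho_{i,h}),\qquad \|B_{i,h}-B_{i,h'}\|_p\le C\Big(\frac{h'-h}h\Big)^{1/4}(h^{-1/2}+\rho_{i,h}). \tag{A.15}$$

**Proof.** The function $\psi=F-\frac12$ is odd and Lipschitz. For $D=\mathcal N_{i,h}$ and for $D=\mathcal N_{i,h'}\setminus\mathcal N_{i,h}$ we have

$$\Big|\sum_{j\in D}\psi(a_{ij})\Big|\le C|D|\rho_{i,h}+1. \tag{A.16}$$

Indeed, $|a_{ij}|\le Cu$ always, which settles points within $2u$ of a corner. Within $2u$ of an endpoint of zero slope, $|a_{ij}|\le Cu^2$. Elsewhere, all but at most two members of $D$ form pairs $i\pm l$, and $|a_{i,i+l}+a_{i,i-l}|\le Cu^2$. It follows from (A.16) that $|A_{i,h}|\le C(\rho_{i,h}+1/h)$, which gives the first bound in (A.15).

Within $2u$ of a corner $x^*$, $A_{i,h}$ equals the mean of the $a_{ij}$ up to $o(u)$, by the continuity of $f$ at $0$. Hence

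$$A_{i,h}=u\,\chi(|x_i-x^*|/u)+o(u),$$

where $\chi(y)$ is a nonzero multiple of $(\frac12-y)_+^2$ at an interior corner and of $(\frac12-y)_+$ at an endpoint. A Riemann sum gives (3.1) for type 1.

For type 2, take $x_i$ farther than $2u$ from the ends of the smooth pieces. This excludes $o(N)$ points, at which $|A_{i,h}|\le C(u^2+1/h)$. Write $a_{i,i\pm l}=c_l\pm d_l$, so that $c_l=\frac12g''(x_i)(l/n)^2+o(u^2)$. The pair $i\pm l$ contributes

$$F(d_l+A-c_l)-F(d_l-A+c_l)=2(f(0)+o(1))(A-c_l)$$

to the equation defining $A=A_{i,h}$. Therefore $A_{i,h}=g''(x_i)u^2/24+o(u^2)+O(1/h)$. This proves both assertions for type 2.

Finally, let $D=\mathcal N_{i,h'}\setminus\mathcal N_{i,h}$. On $\Omega_n$ we have $|\Psi_h(B_{i,h})|\le\frac12$, and likewise for $h'$. Lemma A.1(b), applied with $h'$, gives

$$ch|B_{i,h}-B_{i,h'}|\le C\ln^2n+\Big|\sum_{j\in D}\{1(\xi_j\le B_{i,h})-\tfrac12\}\Big|.$$

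The $\xi_j$ with $j\in D$ are independent of $B_{i,h}$. The conditionally centered sum therefore has norm at most $C|D|^{1/2}$. When $|B_{i,h}|\le m/4$, the conditional mean is at most $C|D|(|B_{i,h}|+\rho_{i,h})+1$ in absolute value, by (A.16). Since $\ln^2n\le h^{1/4}$, the second bound in (A.15) follows. ∎

**Lemma A.6.** *Put*

$$v(h)^2=\min\Big(\frac{h^{-1/2}}n,\frac1{hk}\Big)+\min\Big(\frac{u^2}n,\frac{u^\nu}k\Big).$$

*For $p>8$ and $0<\eta\le1$, with $h'$ restricted to $H_n'$,*

$$\|T_n(h)\|_p\le C\{v(h)+n^{-1}\},\qquad \Big\|\max_{h\le h'\le(1+\eta)h}|T_n(h')-T_n(h)|\Big\|_p\le C\{\eta^{1/8}v(h)+n^{1/p-1}\}. \tag{A.17}$$

*Consequently, uniformly on $H_n'$,*

$$T_n(h)=O_p(\bar R(h)^{3/4}\varepsilon_n^{1/4}),\qquad \mathrm{cv}_k(h)-\mathrm{cv}_k(0)=\kappa R(h)-T_n(h)+o_p(\bar R(h)), \tag{A.18}$$

*and $R(h_n^*)=O_p(R_n+\varepsilon_n)$.*

**Proof.** Apply (A.2) conditionally, followed by the upper bound in (A.7), Minkowski's inequality, (A.6), (A.14) and (A.15). This gives the first bound in (A.17) and, for $h<h'\le2h$,

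$$\|T_n(h')-T_n(h)\|_p\le C\{((h'-h)/h)^{1/8}v(h)+n^{-1}\}.$$

Bisect $[h,(1+\eta)h]$ repeatedly until single steps are reached. The largest increment at level $l$ has norm at most $C2^{l/p}\{(\eta2^{-l})^{1/8}v(h)+n^{-1}\}$. Summing over $l$ proves (A.17).

Choose $p$ so large that $n^{1/p-1}\ln n=o(\varepsilon_n)$. By (3.1), $R(h)\le y$ implies $h\ge c/y$ and $u^\nu\le Cy$. Sum (A.17) over dyadic ranges of $h$. The bounds for the two parts of $v$ form geometric series, and $u\le u^{\nu/4}$, so

$$E\max_{R(h)\le y}|T_n(h)|\le C\min(y^{1/4}n^{-1/2},y^{1/2}k^{-1/2})+o(\varepsilon_n). \tag{A.19}$$

For $y\ge\varepsilon_n$ the right side is at most $C(y\varepsilon_n)^{1/2}$. Dividing by $y^{3/4}\varepsilon_n^{1/4}$ and summing over $y=2^l\varepsilon_n$, $l\ge0$, gives the first part of (A.18). The second part follows from (A.8). The last assertion follows from (A.18), Lemma A.2 and $\mathrm{cv}_k(h_n^*)\le\mathrm{cv}_k(h_n^0)$. ∎

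**Lemma A.7.** *The processes* (3.2) *exist, and $Z_d^+$ and $Z_d$ are almost surely unique and nonzero, with strictly positive maxima. Moreover $0<P(Z_1<0)<1$ and $P(Z_2<0)=(2-\sqrt2)/4$.*

**Proof.** Let $(\Omega',P')$ carry the variables $\zeta_z$. We realize $X_1(z)$ as the integral of $1(y\le\zeta_z)-1(y\le0)$ against Gaussian white noise on $\Omega'\times\mathbb R$ with intensity $P'\times dy$. For $X_2$, take a Brownian motion on $z\ge0$ and $|z|^{1/2}Q$ on $z<0$, with $Q$ an independent standard normal variable.

Both processes have continuous versions by Kolmogorov's criterion, and they are self-similar of index $d/4$. Markov's inequality and the Borel–Cantelli lemma on dyadic intervals give $X_d(z)=o(|z|)$ as $|z|\to\infty$, so the maxima are attained. A continuous Gaussian process on a $\sigma$-compact metric space whose increments all have positive variance has almost surely at most one maximizer (Kim and Pollard (1990), Lemma 2.6).

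For $z,z'>0$, the correlation of $X_d(z)$ and $X_d(z')$ tends to $0$ as $z'/z\to0$. Also $z/\|X_d(z)\|_2\to0$ as $z\downarrow0$. Considering $l$ small and widely separated values of $z$ gives $P\{\sup_{z>0}(X_d(z)-z)\le0\}\le2^{-l}$ for every $l$. Thus the maxima are positive.

Shift the white noise by the square integrable function $M\operatorname{sgn}(\Gamma)1(|y|\le1)$. By the Cameron–Martin theorem, the new law is equivalent to the old one. The shift leaves $X_1$ unchanged on $z\ge0$, and adds $M\,E\min(|\Gamma|,1)$ to $X_1(-1)$. For large $M$ the shifted maximizer is negative with positive probability. Hence $P(Z_1<0)>0$. Using $\operatorname{sgn}S(1)$ in place of $\operatorname{sgn}\Gamma$ gives $P(Z_1>0)>0$ in the same way.

For $d=2$, the maximum over $z\ge0$ exceeds $x$ with probability $e^{-2x}$, and the supremum over $z<0$ is $Q_+^2/4$. Therefore $P(Z_2<0)=E(1-e^{-Q_+^2/2})=(2-\sqrt2)/4$. ∎

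**Proof of Theorems 3.1, 3.2 and 3.3(b).** Take $d=1$ for the first two theorems and $d=2$ for the third, and write $\theta=\theta_n$. In every case $\theta^2\asymp\varepsilon_n$ and $R_n=o(\theta^2)$. Define

$$z_n(h)=\begin{cases}\theta^{-2}\sigma^2/h&\text{(type 1)},\\ \theta^{-2}\{\sigma^2/h-\beta(h/n)^4\}&\text{(type 2)}.\end{cases}$$

Let $\mathcal Z=(0,\infty)$ for type 1 and $\mathcal Z=\mathbb R\setminus\{0\}$ for type 2. Let $h_n(z)$ be the integer part of the inverse of $z_n$, and put

$$M_n(h)=\{\mathrm{cv}_k(0)-\mathrm{cv}_k(h)\}/(\kappa\theta^2).$$

For every $h$, at least one of the two terms in (3.1) is $O(R_n)=o(\theta^2)$. Hence $R(h_n(z))/\theta^2\to|z|$ uniformly on compact subsets of $\mathcal Z$. By (III), $h_n(z)\in H_n'$ on such sets.

*Step 1: finite-dimensional distributions.* Regard $i$ as uniform on $V$ and independent of the errors. Lemmas A.1 and A.5 show that, with remainders tending to $0$ in mean square,

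$$B_{i,h_n(z)}/\theta=\begin{cases}L_{i,h_n(z)}/\theta+o(1),&z>0,\\ |z|^{1/2}g''(x_i)/\|g''\|+o(1),&z<0.\end{cases} \tag{A.20}$$

The joint law of the $L_{i,h}$ does not depend on $i$, and $\operatorname{Cov}(L_{i,h},L_{i,h'})\sim\sigma^2/\max(h,h')$. By the central limit theorem, the variables (A.20) converge jointly in law to the $\zeta_z$, and their squares are uniformly integrable.

Put $\Lambda_n(y)=\Lambda(\theta y)/\{2f(m)N\kappa^2\theta^4\}$. We have $w/\theta\to0$ when $d=1$, and $w/\theta\to\infty$ when $d=2$. The formula for $\Lambda$ and the choice of $\theta$ give $\Lambda_n(y)\to|y|^d$ locally uniformly, with $\Lambda_n(y)\le C|y|^d$. By (A.7), the conditional variance of $\{T_n(h_n(z))-T_n(h_n(z'))\}/(\kappa\theta^2)$ is

$$\frac{1+o(1)}{qN}\sum_is_i^2\Lambda_n\big(\{B_{i,h_n(z)}-B_{i,h_n(z')}\}/\theta\big).$$

Since $s_i$ is independent of the $B_{i,h}$, the mean of this average tends to $E|\zeta_z-\zeta_{z'}|^d$. Terms more than $2\mu_n=o(N)$ apart are independent, so truncation and Chebyshev's inequality give convergence in probability. The same holds with $h_n(z')$ and $\zeta_{z'}$ replaced by $0$.

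The conditionally independent summands of $T_n/\theta^2$ are $O(1/(n\theta^2))=o(1)$. Lindeberg's theorem, applied conditionally, shows that $T_n(h_n(z))/(\kappa\theta^2)$ converges to $X_d(z)$ in finite-dimensional distributions.

*Step 2: convergence on compact sets.* On a compact subset of $\mathcal Z$ we have $v(h_n(z))\le C\theta^2$. The corresponding values of $h$ are covered by $O(1/\eta)$ intervals $[h,(1+\eta)h]$. By (A.17), the largest oscillation of $T_n/\theta^2$ on these intervals has norm at most $C\eta^{1/8-1/p}+o(1)$. With (A.18), this shows that $M_n(h_n(z))$ converges weakly to $X_d(z)-|z|$ in the uniform norm on each compact subset of $\mathcal Z$.

*Step 3: tightness of $z_n(h_n^*)$ in $\mathcal Z$.* Lemma A.6 gives $R(h_n^*)=O_p(\theta^2)$, and hence $z_n(h_n^*)=O_p(1)$. It remains to exclude, for fixed $K$ and small $\eta$, the set

$$D_\eta=\{h\in H_n':R(h)\le K\theta^2,\ |z_n(h)|\le\eta\}.$$

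We claim that

$$E\max_{h\in D_\eta}|T_n(h)|\le(C\eta^{1/4}+o(1))\theta^2. \tag{A.21}$$

For type 2, $R(h)\le C\eta\theta^2$ on $D_\eta$, so this follows from (A.19). For type 1, we have $1/h\le C\eta\theta^2$ and $u\le C(K\theta^2)^{1/3}$ on $D_\eta$. Sum (A.17) over dyadic ranges. The first part of $v$ contributes at most $C\eta^{1/4}\theta^2$. The second contributes $O(\theta^{2/3}n^{-1/2})$, which is $o(\theta^2)$ because $n^{-3/4}\asymp R_n=o(\theta^2)$. This proves (A.21).

By (A.18) and (A.21), $\max_{D_\eta}M_n\le\eta^{1/8}$ with probability at least $1-C\eta^{1/8}-o(1)$. Step 2 gives

$$\limsup_nP\{M_n(h_n^*)\le\eta^{1/8}\}\le P\Big\{\sup_{z\in\mathcal Z}(X_d(z)-|z|)\le\eta^{1/8}\Big\},$$

and the right side tends to $0$ with $\eta$ by Lemma A.7. Thus $\lim_{\eta\to0}\limsup_nP(h_n^*\in D_\eta)=0$.

*Step 4: conclusion.* If processes converge weakly on compact sets to a continuous process with a unique maximizer, and their maximizers are tight, then the maximizers converge in law (van der Vaart and Wellner (1996), Theorem 3.2.2). Hence $z_n(h_n^*)$ converges to $Z_d^+$ for type 1 and to $Z_d$ for type 2. Lemma A.3 and Step 3 give $\mathrm{ASE}(h_n^*)/\theta^2-|z_n(h_n^*)|\to0$ in probability. The assertions about $P(Z_d<0)$ follow from Lemma A.7 and (3.2).

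For two curves of type 1 with common errors, $\mathcal G$, $s_i$ and $L_{i,h}$ are the same. Formula (A.7) applies equally to the difference of the two processes $T_n(h_n(z))$, and by (A.20) its conditional variance is $o_p(\theta^4)$. The two normalized criteria therefore converge jointly to the same process. Apply the argmax theorem to their sum, as a function on $\mathcal Z^2$. The two values of $z_n(h_n^*)$ converge jointly to $(Z_d^+,Z_d^+)$, so their ratio tends to $1$. ∎

**Proof of Theorem 3.3(a).** By Lemmas A.2 and A.3, asymptotic optimality is equivalent to $R(h_n^*)/R_n\to1$ in probability. If $k/h_n^0\to\infty$, then $\varepsilon_n=o(R_n)$. By (A.18), $\mathrm{cv}_k(h)-\mathrm{cv}_k(0)=(\kappa+o_p(1))R(h)$ uniformly on $H_n'$, and optimality follows.

Conversely, suppose that $h_n^*$ is asymptotically optimal and that $k/h_n^0$ is bounded along a subsequence. On this subsequence $R_n\le C\varepsilon_n$ and $v(h_n^0)\le C\varepsilon_n$. By (3.1), $h_n^*/h_n^0\to1$ in probability. Then (A.17) and (A.18) give

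$$\mathrm{cv}_k(h_n^*)=\mathrm{cv}_k(h_n^0)+o_p(\varepsilon_n). \tag{A.22}$$

Choose $h_1\asymp1/\varepsilon_n$ with $h_1\le h_n^0/2$, so that $R(h_1)=O(\varepsilon_n)$. The variable $L_{i,h_1}-L_{i,h_n^0}$ is symmetric and asymptotically normal, with variance of order $\varepsilon_n$. By Lemma A.1, whatever the values of the $A_{i,h}$,

$$P(|B_{i,h_1}-B_{i,h_n^0}|\ge c\varepsilon_n^{1/2},\ s_i\ne0)\ge c.$$

By Chebyshev's inequality, as in Step 1, at least $cN$ of these events occur with probability tending to one. Then (A.6) and (A.7) give

$$\operatorname{Var}\{T_n(h_1)-T_n(h_n^0)\mid\mathcal G\}\ge c\min(\varepsilon_n^{1/2}/n,\ \varepsilon_n/k)\ge c\varepsilon_n^2 .$$

The summands are $O(1/n)=o(\varepsilon_n)$. By the conditional Berry–Esseen inequality, for each fixed $K$ the event $T_n(h_1)-T_n(h_n^0)\ge K\varepsilon_n$ has probability bounded away from $0$. Taking $K$ large in (A.18), the same is true of the event $\mathrm{cv}_k(h_1)\le\mathrm{cv}_k(h_n^0)-\varepsilon_n$. This contradicts (A.22) and the minimality of $\mathrm{cv}_k(h_n^*)$. ∎

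**Proof of Theorem 3.4.** The hypothesis implies $\varepsilon_n=o(R_n)$. By (A.9), it also implies $T_n(h)=o_p(R(h))$ uniformly on $H_n'$. Thus (A.8) becomes $\mathrm{cv}_k(h)-\mathrm{cv}_k(0)=(\kappa+o_p(1))R(h)$, and Lemmas A.2 and A.3 give asymptotic optimality. The last assertion follows from $R_n\ge\sigma^2/\mu_n$. ∎

## References

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. Mach. Learn. Res.* **125**, 610-626.

Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16**, 31-41.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42**, 1957-1961.

Hall, P. and Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *Ann. Statist.* **33**, 284-306.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83**, 86-95.

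Harris, T. E. (1965). Diffusion with "collisions" between particles. *J. Appl. Probab.* **2**, 323-338.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60**, 505-531.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191-219.

Leung, D. H.-Y. (2005). Cross-validation in nonparametric regression with outliers. *Ann. Statist.* **33**, 2291-2310.

Li, K. C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.* **12**, 230-240.

Morell, O., Otto, D. and Fried, R. (2013). On robust cross-validation for nonparametric smoothing. *Comput. Statist.* **28**, 1617-1637.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79**, 871-880.

Swanson, J. (2007). Weak convergence of the scaled median of independent Brownian motions. *Probab. Theory Related Fields* **138**, 269-304.

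van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Yang, Y. and Zheng, Z. (1997). Asymptotic properties for median cross-validated nearest neighbor median estimate in nonparametric regression. *Sci. China Ser. A* **40**. doi:10.1007/BF02876062.

Zheng, Z. and Yang, Y. (1998). Cross-validation and median criterion. *Statist. Sinica* **8**, 907-921.
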